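# A Sharp Shift Threshold and Worst-Case Rates for the Fast Shift-Splitting Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast shift-splitting iteration method is studied for real saddle point problems with a positive definite (1,1) block $A$ and a symmetric positive semidefinite (2,2) block. The eigenvector-dependent convergence condition of Dou, Yin and Liao is replaced by a threshold $\alpha_*$ that depends only on $A$. Above the threshold, the method converges for every constraint matrix, or semi-converges if the problem is singular and consistent. Below it, the method diverges for some constraint matrix of full row rank, provided that there are at least two constraints. In that setting, the supremum of the spectral radius over all constraint matrices is found exactly. An explicit rate is also proved above the threshold. For a zero (2,2) block and $2\le m\le n-2$ constraints on $n$ unknowns, this rate is sharp up to absolute constants for each $A$, in the worst case over constraint matrices with a given lower bound on their singular values.

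**AMS subject classifications:** 65F10, 65F08, 15A60

**Key words:** Nonsymmetric saddle point problems, fast shift-splitting, convergence threshold, convergence factor, semi-convergence.

## 1. Introduction

We consider linear systems of the form

$$
\mathscr A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B^T\\-B&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}
$$

Throughout the paper, $A\in\mathbb R^{n\times n}$ with $n\ge2$ has a positive definite symmetric part $H=\frac12(A+A^T)$, and $S=\frac12(A-A^T)$. Moreover, $B\in\mathbb R^{m\times n}$ with $m\le n$, and $C\in\mathbb R^{m\times m}$ is symmetric positive semidefinite. Incompressible flow and constrained optimization are typical sources of such systems; see [3].

Bai, Yin and Su [2] introduced shift-splitting for positive definite systems, and Cao, Du and Niu [5] carried it over to saddle point problems. Nonsymmetric and singular problems were treated in [6, 7, 11, 16], among others. Using the Hermitian and skew-Hermitian splitting [1], Dou, Yin and Liao [10] proposed the fast shift-splitting (FSS) method. It is the case $C=0$, $\beta=\alpha$ of

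$$
\begin{pmatrix}\alpha I+H&B^T\\-B&\beta I+C\end{pmatrix}\begin{pmatrix}x^{(j+1)}\\y^{(j+1)}\end{pmatrix}
=\begin{pmatrix}\alpha I-S&0\\0&\beta I\end{pmatrix}\begin{pmatrix}x^{(j)}\\y^{(j)}\end{pmatrix}+\begin{pmatrix}f\\g\end{pmatrix},\tag{1.2}
$$

where $\alpha,\beta>0$. Each step reduces to symmetric positive definite solves, but convergence is conditional. Dou, Liao, Wang and Yin [9] later derived semi-convergence conditions for singular generalized saddle point problems, and Zhang, Chen and Zhao [15] studied a generalized FSS preconditioner. Without constraints, (1.2) is the single-step HSS method of Li and Wu [13], which converges if

$$
\alpha>\frac{\|S\|^2-\lambda_{\min}(H)^2}{2\lambda_{\min}(H)}.\tag{1.3}
$$

The main theorem of [10], Theorem 3.1, describes convergence by two polynomial inequalities in $\alpha$. Their coefficients are Rayleigh quotients at eigenvectors of the iteration matrix. These eigenvectors depend on $\alpha$, so the inequalities do not directly give an admissible range of shifts, and they give no rate.

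In this paper we show that convergence is governed by the number

$$
\alpha_*=\max\left\{\frac{(x^TSy)^2-1}{\|x\|^2+\|y\|^2}:\ x,y\in\mathbb R^n,\ x^THx=y^THy=1,\ x^THy=0\right\}.\tag{1.4}
$$

The results are as follows.

1. If $\alpha>\alpha_*$, then (1.2) converges or semi-converges for all $B$, $C$ and $\beta$, whenever (1.1) is consistent. If $\alpha<\alpha_*$ and $m\ge2$, it diverges for some $B$ of full row rank. The case $\alpha=\alpha_*$ is also decided (Theorems 3.1 and 4.3).
2. For $m\ge2$, the supremum of the spectral radius over $B$ is determined exactly (Theorem 3.2).
3. A one-parameter Hermitian eigenvalue problem gives $\max\{\alpha_*,0\}$ within a factor of two. It gives the exact value when $A$ consists of two or more equal diagonal blocks (Theorem 3.3).
4. An explicit convergence factor holds for all $\alpha>\alpha_*$. For $C=0$ and $2\le m\le n-2$, it is sharp up to absolute constants over the class $\sigma_{\min}(B)\ge\sigma$, for each $A$, $\alpha$, $\beta$ and $\sigma$ (Theorem 3.4).

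Thus, for $m\ge2$, no convergence condition for (1.2) that is independent of $B$ can admit a shift below $\alpha_*$. A particular $B$ may still allow smaller shifts (Example 5.2). We use no result of [9, 15] and do not compare their conditions term by term.

Our proofs compress the iteration to the real plane spanned by the real and imaginary parts of an eigenvector. This device comes from the theory of real stability radii; see Qiu et al. [14] and, recently, Khong et al. [12]. Here it gives more than Rayleigh quotients do. Imposing the inequalities of [10] on all complex vectors and all $B$ can overestimate the threshold by a factor arbitrarily close to two (Example 5.3).

Section 2 sets up the splitting and its compressions. Sections 3 and 4 treat the nonsingular and singular cases. Section 5 contains examples, and Section 6 concludes.

## 2. The Fast Shift-Splitting Iteration Method

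All norms are Euclidean or spectral, $\rho$ is the spectral radius, and $\preceq$ is the Loewner order. Put $M=\alpha I+H$, $N=\alpha I-S$ and

$$
\mathscr D=\begin{pmatrix}M&0\\0&\beta I+C\end{pmatrix},\quad
\mathscr K=\begin{pmatrix}0&B^T\\-B&0\end{pmatrix},\quad
\mathscr N=\begin{pmatrix}N&0\\0&\beta I\end{pmatrix},\quad \mathscr M=\mathscr D+\mathscr K.
$$

Then $\mathscr A=\mathscr M-\mathscr N$. Both $\mathscr M$ and $\mathscr N$ have positive definite symmetric parts. Hence the iteration matrix $\Gamma=\Gamma(B)=\mathscr M^{-1}\mathscr N$ exists and is invertible.

If $\omega=(u^T,v^T)^T$ is a real null vector of $\mathscr A$ or $\mathscr A^T$, then $u^THu+v^TCv=0$. It follows that

$$
\operatorname{null}(\mathscr A)=\operatorname{null}(\mathscr A^T)=\{0\}\times\mathcal Z,\qquad \mathcal Z=\operatorname{null}(B^T)\cap\operatorname{null}(C).\tag{2.1}
$$

For real symmetric $2\times2$ matrices, we use the mixed discriminant $[E,F]=\operatorname{tr}(\operatorname{adj}(E)F)$, which is a symmetric bilinear form. With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, we have

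$$
\det(E+F)=\det E+[E,F]+\det F,\qquad \det(E+sJ)=\det E+s^2,
$$

as well as $[E,I]=\operatorname{tr}E$ and $[E,E]=2\det E$. On positive semidefinite matrices, $[E,F]$ is nonnegative and monotone in each argument. It is positive if one argument is definite and the other is nonzero.

Define $\vartheta=\vartheta(\alpha)=\max\{\vartheta_1,\vartheta_2\}$, where

$$
\vartheta_1=\frac{\alpha}{\alpha+\lambda_{\min}(H)},\qquad
\vartheta_2=\max_{X\in\mathbb R^{n\times2},\ \operatorname{rank}X=2}\left(\frac{\det(X^TNX)}{\det(X^TMX)}\right)^{1/2}.\tag{2.2}
$$

The quotient depends only on the range of $X$, so the maximum is attained. For any $X=(x_1,x_2)\in\mathbb R^{n\times2}$, write

$$
P=\alpha X^TX,\qquad E=X^THX,\qquad s=x_1^TSx_2.\tag{2.3}
$$

Then

$$
P\preceq\vartheta(P+E),\qquad \det P+s^2\le\vartheta^2\det(P+E).\tag{2.4}
$$

If $\operatorname{rank}X<2$, both sides of the second inequality vanish.

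**Lemma 2.1.** *The following statements hold.*

*(a) $\vartheta<1$, $\vartheta=1$ or $\vartheta>1$ according as $\alpha>\alpha_*$, $\alpha=\alpha_*$ or $\alpha<\alpha_*$.*

*(b) Every real $Z$ of full column rank satisfies $\rho\big((Z^TMZ)^{-1}Z^TNZ\big)\le\vartheta$. Equality holds for some $Z$ with one or two columns.*

*(c) Let $\vartheta\le1$, $u\in\mathbb C^n$, $a=u^*Hu$ and $p=\alpha u^*u$. Then $|u^*Su|^2\le\vartheta^2(a^2+4ap)$.*

*Proof.* (a) In (2.2) we may take $X^THX=I$. Then

$$
\det(X^TMX)-\det(X^TNX)=1+\alpha(\|x_1\|^2+\|x_2\|^2)-s^2 .
$$

Since $\vartheta_1<1$, the claim follows from (1.4).

(b) A real eigenvalue has the form $\alpha x^Tx/x^TMx$ and lies in $(0,\vartheta_1]$. For a nonreal eigenvalue $\lambda$, let the columns of $V$ be the real and imaginary parts of an eigenvector. Then $Z^TNZV=Z^TMZVL$ for a real $2\times2$ matrix $L$ with $\det L=|\lambda|^2$. Multiplying by $V^T$ and taking determinants gives $|\lambda|\le\vartheta_2$. For equality, take $Z$ to be an eigenvector for $\lambda_{\min}(H)$ if $\vartheta=\vartheta_1$, and a maximizer in (2.2) otherwise.

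(c) Multiply $u$ by a unimodular scalar so that $u^THu$ is real. Then $u=x_1+ix_2$ with $x_1^THx_2=0$. In the notation (2.3), $E$ is diagonal, $a=\operatorname{tr}E$, $p=\operatorname{tr}P$ and $|u^*Su|=2|s|$. By (2.4) and $\vartheta\le1$,

$$
s^2\le\vartheta^2(\det E+[E,P])=\vartheta^2(E_{11}E_{22}+E_{11}P_{22}+E_{22}P_{11})\le\vartheta^2(a^2/4+ap).\qquad\square
$$

## 3. Convergence Analysis for Nonsingular Case

For nonsingular $\mathscr A$, convergence from every initial guess is equivalent to $\rho(\Gamma)<1$. We begin with three lemmas. None of the lemmas in this section assumes that $\mathscr A$ is nonsingular.

Let $\lambda$ be an eigenvalue of $\Gamma$ with eigenvector $\omega=(u^T,v^T)^T$, chosen real if $\lambda$ is real. Put

$$
\mu=1/\lambda,\quad a=u^*Hu,\quad c=v^*Cv,\quad p=\alpha u^*u,\quad q=\beta v^*v,\quad il=u^*Su,
$$

where $l$ is real. The equation $\mathscr M\omega=\mu\mathscr N\omega$ reads

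$$
B^Tv=-Hu-\mu Su-(1-\mu)\alpha u,\qquad Bu=Cv+(1-\mu)\beta v.\tag{3.1}
$$

Since $u^*B^Tv=(Bu)^*v$, we obtain

$$
a+c+(1-\mu)p+(1-\bar\mu)q+i\mu l=0.\tag{3.2}
$$

**Lemma 3.1.** *If $\lambda$ is real, then*

$$
\lambda=\frac{p+q}{p+q+a+c}\in(0,1].\tag{3.3}
$$

*If $\lambda$ is not real, let $W=\begin{pmatrix}X\\Y\end{pmatrix}$ be a real basis matrix of $\operatorname{span}\{\operatorname{Re}\omega,\operatorname{Im}\omega\}$ with $\alpha X^TX+\beta Y^TY=I$. Define $P,E,s$ by (2.3), and put $Q=\beta Y^TY$ and $G=Y^TCY$. Then $P+Q=I$ and*

$$
|\lambda|^2\det(I+E+G)\le1+s^2.\tag{3.4}
$$

*Proof.* For real $\lambda$ we have $l=0$, and (3.2) gives (3.3). For nonreal $\lambda$, the range of $W$ is an invariant plane, so $\mathscr NW=\mathscr MWL$ with $\det L=|\lambda|^2$. The matrix $W^T\mathscr KW$ is real skew-symmetric and hence equals $kJ$ for some real $k$. Therefore

$$
I-sJ=(I+E+G+kJ)L.
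$$

Taking determinants gives $1+s^2=|\lambda|^2\big(\det(I+E+G)+k^2\big)$. $\square$

**Lemma 3.2.** *Let $B\ne0$ have smallest positive singular value $\sigma$. Let the columns of $U$ be an orthonormal basis of $\operatorname{null}(\mathscr K)=\operatorname{null}(B)\times\operatorname{null}(B^T)$, and put*

$$
\Gamma_\infty(B)=U(U^T\mathscr DU)^{-1}U^T\mathscr N,
$$

*with $\Gamma_\infty(B)=0$ if this null space is trivial. Then $\|\Gamma(B)\|\le c_0$ and $\|\Gamma(B)-\Gamma_\infty(B)\|\le c_0/\sigma$, where $c_0$ does not depend on $B$.*

*Proof.* Let $(\mathscr D+\mathscr K)z=b$ with $b$ real and $\|b\|=1$. From $z^T\mathscr Dz=z^Tb$ we get $\|z\|\le\|\mathscr D^{-1}\|$. Hence $\|\mathscr Kz\|\le c_1:=1+\|\mathscr D\|\|\mathscr D^{-1}\|$.

Write $z=U\zeta+z'$ with $U^Tz'=0$. The smallest positive singular value of $\mathscr K$ is $\sigma$, so $\|z'\|\le c_1/\sigma$. Since $U^T\mathscr K=0$, we have $U^T\mathscr Dz=U^Tb$, and therefore

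$$
z-U(U^T\mathscr DU)^{-1}U^Tb=z'-U(U^T\mathscr DU)^{-1}U^T\mathscr Dz'.
$$

The right-hand side has norm at most $c_1^2/\sigma$. Multiplication by $\mathscr N$ on the right gives both estimates. $\square$

**Lemma 3.3.** *If $m\ge2$, there is $B_0\in\mathbb R^{m\times n}$ of rank at most two such that*

$$
\liminf_{t\to\infty}\rho(\Gamma(tB_0))\ge\vartheta.\tag{3.5}
$$

*If $2\le m\le n-2$, then (3.5) also holds for some $B_0$ with $B_0B_0^T=I$.*

*Proof.* By Lemma 2.1(b), there are a real $Z$ with at most two columns, a vector $u\ne0$ in its complex range, and a number $\lambda$ with $|\lambda|=\vartheta$, such that $r=(N-\lambda M)u$ satisfies $Z^Tr=0$.

Choose $B_0$ with $B_0Z=0$ whose row space contains $\operatorname{Re}r$ and $\operatorname{Im}r$. For the first claim, use these two vectors as rows and add zero rows. For the second, use an orthonormal basis of an $m$-dimensional subspace of $\operatorname{null}(Z^T)$ containing them.

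If $B_0=0$, then $r=0$ and $\lambda$ is an eigenvalue of $\Gamma(0)$. Otherwise, $\omega=(u^T,0)^T$ lies in the range of $U$, and

$$
U^T(\mathscr N-\lambda\mathscr D)\omega=U^T\begin{pmatrix}r\\0\end{pmatrix}=0.
$$

Thus $\Gamma_\infty(B_0)\omega=\lambda\omega$. By Lemma 3.2, $\Gamma(tB_0)\to\Gamma_\infty(B_0)$, and (3.5) follows by continuity of $\rho$. $\square$

### 3.1. The condition for $\rho(\Gamma)<1$

**Theorem 3.1.** *Let $A$ be positive definite, let $C$ be symmetric positive semidefinite, and let $\alpha,\beta>0$.*

*(i) If $\alpha>\alpha_*$, then (1.2) converges for every $B$ for which $\mathscr A$ is nonsingular.*

*(ii) If $\alpha=\alpha_*$ and $\mathscr A$ is nonsingular, then (1.2) converges if and only if*

$$
Nu=\lambda Mu,\quad |\lambda|=1,\quad Bu=0\quad\Longrightarrow\quad u=0.\tag{3.6}
$$

*(iii) If $\alpha<\alpha_*$ and $2\le m\le n$, then $\rho(\Gamma)>1$ for some $B$ of full row rank. If also $m\le n-2$, one can take $BB^T=t^2I$ with $t$ arbitrarily large.*

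*Proof.* Let $\alpha\ge\alpha_*$, and suppose that $\lambda\ne1$ is an eigenvalue with $|\lambda|\ge1$. By (3.3), $\lambda$ is not real. Also $u\ne0$, since otherwise the second equation in (3.1) would make $\mu$ real. Thus $E\neq0$ in Lemma 3.1, and (3.4) yields

$$
s^2\ge\det(I+E)-1=\det E+\operatorname{tr}E=\det E+[E,P]+[E,Q].\tag{3.7}
$$

In particular $s\ne0$. Hence $X$ has rank two and $E$ is positive definite. On the other hand, $\vartheta\le1$ and (2.4) give

$$
s^2\le\det E+[E,P],\tag{3.8}
$$

with strict inequality if $\alpha>\alpha_*$. In that case (3.7) and (3.8) are contradictory. Since $1$ is not an eigenvalue of $\Gamma$ when $\mathscr A$ is nonsingular, (i) follows.

If $\alpha=\alpha_*$, then equality holds in (3.7) and $[E,Q]=0$. The first fact forces $|\lambda|=1$, and the second gives $Q=0$, that is, $v=0$. By (3.1), $u$ violates (3.6). Conversely, a vector violating (3.6) gives an eigenvector $(u^T,0)^T$ of $\Gamma$ with $|\lambda|=1$, and $\lambda\ne1$ because $M-N=A$ is nonsingular. This proves (ii).

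If $\alpha<\alpha_*$, then $\vartheta>1$. Part (iii) follows from Lemma 3.3, because matrices of full row rank are dense and $\rho(\Gamma(B))$ is continuous in $B$. $\square$

The same argument gives the exact worst-case spectral radius on both sides of the threshold.

**Theorem 3.2.** *For every $B$,*

$$
\rho(\Gamma(B))\le r:=\max\left\{\vartheta,\ \frac{\beta}{\beta+\lambda_{\min}(C)}\right\}.
$$

*If $2\le m\le n$, then $r$ is the supremum of $\rho(\Gamma(B))$ over all $B\in\mathbb R^{m\times n}$ of full row rank.*

*Proof.* We have $p\le r(p+a)$ and $q\le r(q+c)$, so (3.3) bounds the real eigenvalues by $r$. For a nonreal eigenvalue, (2.4) and $Q\preceq r(Q+G)$ give

$$
\begin{aligned}
1+s^2&=(\det P+s^2)+[P,Q]+\det Q\\
&\le r^2\big(\det(P+E)+[P+E,Q+G]+\det(Q+G)\big)=r^2\det(I+E+G).
\end{aligned}
$$

Hence $|\lambda|\le r$ by (3.4).

Conversely, $\beta/(\beta+\lambda_{\min}(C))$ is an eigenvalue of $\Gamma(0)$, and Lemma 3.3 shows that the supremum over all $B$ is at least $\vartheta$. By density and continuity, restricting to full row rank does not change the supremum. $\square$

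### 3.2. Evaluation of the threshold

For real $t$, let $\lambda_1(t)\ge\lambda_2(t)$ be the two largest eigenvalues, counted with multiplicity, of the Hermitian matrix

$$
F(t)=itS-\tfrac12(1+t^2)H.
$$

Put $\varphi_j=\max_t\lambda_j(t)$ and $\alpha_+=\max\{\alpha_*,0\}$.

**Theorem 3.3.** *We have*

$$
\varphi_2\le\alpha_*\le\varphi_1\le2\alpha_+ .
$$

*If $A=\operatorname{diag}(A_0,\dots,A_0)$ with at least two blocks, then $\alpha_*=\varphi_1$. Moreover, $\alpha_*\le0$ if and only if $\rho(H^{-1}S)\le1$.*

*Proof.* For a unit vector $u\in\mathbb C^n$ with $u^*Au=a+il$, define

$$
\psi(u)=\max_tu^*F(t)u=\frac{l^2-a^2}{2a}.\tag{3.9}
$$

Then $\varphi_1=\max_u\psi(u)$.

The unit vectors with $u^THu=0$ are exactly the vectors $(x+iy)/(\|x\|^2+\|y\|^2)^{1/2}$ with $x,y$ as in (1.4). Substitution shows that $\psi(u)$ is then the quotient in (1.4). Therefore

$$
\alpha_*=\max\{\psi(u):\ \|u\|=1,\ u^THu=0\}\le\varphi_1.
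$$

Every two-dimensional complex subspace contains a unit vector with $u^THu=0$. Applying this to the span of two leading orthonormal eigenvectors of $F(t)$ gives $\lambda_2(t)\le\alpha_*$.

For $\alpha>\alpha_+$, Lemma 2.1(c) gives $l^2\le a^2+4\alpha a$, so $\psi(u)\le2\alpha$. Letting $\alpha\downarrow\alpha_+$ proves $\varphi_1\le2\alpha_+$. With repeated diagonal blocks, every eigenvalue of $F(t)$ is multiple, so $\varphi_1=\varphi_2$.

Finally, the norm of a real skew-symmetric matrix $K$ is the maximum of $|x^TKy|$ over orthonormal pairs. Hence $\alpha_*\le0$ if and only if $\|H^{-1/2}SH^{-1/2}\|=\rho(H^{-1}S)\le1$. $\square$

Consequently, for $m\ge2$, the method converges for all $\alpha>0$ and all $B$ of full row rank if and only if $\rho(H^{-1}S)\le1$.

By (3.9), $\varphi_1$ never exceeds the right-hand side of (1.3). Also, when $Bu=0$, the inequalities of [10, Theorem 3.1] reduce to $\alpha>\psi(u)$. Imposing them on all vectors and all $B$ therefore requires $\alpha>\varphi_1$, whereas $\alpha>\alpha_*$ suffices.

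### 3.3. The convergence factor

When $C$ is singular, Theorem 3.2 gives no rate below one, and a lower bound on the constraints is needed. For $\alpha>\alpha_*$ and $(B,C)\ne(0,0)$, define

$$
\tau=\frac{\vartheta}{1-\vartheta},\qquad \chi=\|A^TH^{-1}A\|=\|H+S^TH^{-1}S\|,\qquad
\kappa=\frac1\beta\,\lambda^+_{\min}\!\left(\frac{BB^T}{\chi}+C\right),
$$

where $\lambda^+_{\min}$ is the smallest positive eigenvalue.

**Lemma 3.4.** *If $\alpha>\alpha_*$ and $(B,C)\ne(0,0)$, then every eigenvalue $\lambda\ne1$ of $\Gamma$ satisfies $|\lambda|<1$ and*

$$
\frac{|\lambda|}{1-|\lambda|}\le\max\left\{12\tau,\ \frac{40}{\kappa}\right\}.
$$

*Proof.* The contradiction between (3.7) and (3.8) did not use nonsingularity, so $|\lambda|<1$. Put $e=|\mu|-1>0$, so that the left-hand side is $1/e$. We assume $e\tau<1/12$ and prove $\kappa\le40e$. Normalize $p+q=1$ and put $d=a+c$.

*Step 1: norm estimates.* From $\vartheta_1\le\vartheta$ we get $\alpha\le\tau\lambda_{\min}(H)$, and hence $M\preceq(1+\tau)H$. By (2.4),

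$$
|x^TSy|^2\le\vartheta^2(x^TMx)(y^TMy)
$$

for real $x,y$. Thus $\|H^{-1/2}SH^{-1/2}\|\le\vartheta(1+\tau)=\tau$. Since $\|H\|\le\chi$ and $\|SH^{-1/2}\|^2\le\chi$, it follows that $\|Su\|\le\min\{1,\tau\}\sqrt{\chi a}$. Altogether,

$$
p\le\tau a,\qquad \alpha\|u\|\le\tau\sqrt{\chi a},\qquad \|Hu\|\le\sqrt{\chi a},\qquad |\mu|\|Su\|\le(1+e\tau)\sqrt{\chi a}.\tag{3.10}
$$

*Step 2: $d\le3e$.* If $\lambda$ is real, then $d=e$ by (3.3). Let $\lambda$ be nonreal. The real part of (3.2) gives

$$
1+d=\operatorname{Re}\big(\mu(1-il)\big)\le|\mu|\sqrt{1+l^2}.\tag{3.11}
$$

Suppose first that $e\ge1$. Then $\tau<1/12$ and $|\mu|\vartheta\le2e\tau<1/6$. By Lemma 2.1(c), $|l|\le\vartheta(a+2p)\le\frac76\vartheta a$. Hence (3.11) gives $d\le e+|\mu||l|\le e+\frac7{36}d$, and so $d\le3e$.

Suppose next that $e<1$. By (3.4) and (2.4),

$$
\begin{aligned}
|\mu|^2(1+s^2)&\ge\det(P+E)+[P+E,Q]+\det Q\\
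&\ge\vartheta^{-2}(\det P+s^2)+\vartheta^{-1}[P,Q]+\det Q.
\end{aligned}
$$

Subtract $1+s^2=\det P+s^2+[P,Q]+\det Q$, and use $\vartheta^{-1}-1=1/\tau$ and $\vartheta^{-2}-1\ge2/\tau$. Since $P+Q=I$ and $\operatorname{tr}P\le2$, we get

$$
\tau(|\mu|^2-1)(1+s^2)\ge2\det P+2s^2+[P,Q]=\operatorname{tr}P+2s^2\ge(1+s^2)\operatorname{tr}P.
$$

Now $\omega=W\zeta$ with $\|\zeta\|^2=p+q=1$. Therefore

$$
p=\zeta^*P\zeta\le\operatorname{tr}P\le\tau(|\mu|^2-1)\le3e\tau<\tfrac14.
$$

Also $|\mu|\vartheta=(\tau+e\tau)/(\tau+1)<1$. Squaring (3.11) and using Lemma 2.1(c), we obtain

$$
(1+d)^2\le|\mu|^2+a^2+4ap\le|\mu|^2+d^2+d.
$$

Thus $d\le|\mu|^2-1\le3e$ in this case too.

*Step 3: the constraint estimate.* In all cases, $p\le\tau d\le3e\tau<1/4$. Hence $q>3/4$ and $q-p>1/2$. By (3.2) and the reverse triangle inequality,

$$
|1-\mu|\le2(d+|\mu||l|).
$$

Since $\alpha\|u\||l|\le p\|Su\|$, (3.10) gives

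$$
|1-\mu|\,\alpha\|u\|\le2\big(d\tau+p(1+e\tau)\big)\sqrt{\chi a}\le\tfrac{25}{24}\sqrt{\chi a}.
$$

The first equation in (3.1) now yields

$$
\|B^Tv\|^2\le\left(1+\tfrac{13}{12}+\tfrac{25}{24}\right)^2\chi a\le10\chi a.
$$

As $\mu\ne1$, the second equation in (3.1) shows that $v$ is orthogonal to $\mathcal Z=\operatorname{null}(BB^T/\chi+C)$. Therefore

$$
\tfrac34\kappa\le\kappa q\le\|B^Tv\|^2/\chi+c\le10d\le30e.\qquad\square
$$

**Theorem 3.4.** *Let $\alpha>\alpha_+$ and $\beta>0$.*

*(i) If $\mathscr A$ is nonsingular, then $\rho(\Gamma)/(1-\rho(\Gamma))\le\max\{12\tau,40/\kappa\}$.*

*(ii) Let $C=0$, $2\le m\le n-2$ and $\sigma>0$. Put*

$$
R=\sup\{\rho(\Gamma(B)):\ B\in\mathbb R^{m\times n},\ BB^T\succeq\sigma^2I\}.
$$

*Then $R<1$ and*

$$
\max\left\{\tau,\ \frac{\beta\chi}{4\sigma^2}\right\}\le\frac{R}{1-R}\le\max\left\{12\tau,\ \frac{40\beta\chi}{\sigma^2}\right\}.\tag{3.12}
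$$

*Moreover, $R\to\vartheta$ as $\sigma\to\infty$.*

*Proof.* Part (i) and the upper bound in (ii) follow from Lemma 3.4. Lemma 3.3 gives $R\ge\vartheta$, that is, $R/(1-R)\ge\tau$. Put $\kappa_0=\sigma^2/(\beta\chi)$. The lower bound is proved if $4\kappa_0\tau\ge1$, so assume $4\kappa_0\tau<1$.

For $0\le e\le2\kappa_0$, put $H_e=H-e\alpha I$ and $T_e=H_e+(1+e)S$. Since $\alpha\le\tau\lambda_{\min}(H)$, we have $\frac12H\preceq H_e\preceq H$. The symmetric part of $T_e^{-1}$ is

$$
(T_eH_e^{-1}T_e^T)^{-1}=\big(H_e+(1+e)^2S^TH_e^{-1}S\big)^{-1}\preceq2(H+S^TH^{-1}S)^{-1}.
$$

Let $b_1$ be a real unit eigenvector of $H+S^TH^{-1}S$ for the eigenvalue $\chi$. The continuous function

$$
e\mapsto\sigma^2b_1^TT_e^{-1}b_1-\beta e
$$

equals $\sigma^2/\chi>0$ at $e=0$ and is nonpositive at $e=2\kappa_0$. Let $e\in(0,2\kappa_0]$ be a zero, and put $u=-\sigma T_e^{-1}b_1$.

Choose orthonormal vectors $b_2,\dots,b_m$ orthogonal to both $b_1$ and $u$. Set $B=\sigma(b_1,\dots,b_m)^T$ and $v=(1,0,\dots,0)^T$. Then

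$$
BB^T=\sigma^2I,\qquad B^Tv=-T_eu,\qquad Bu=-e\beta v.
$$

The last two equations are (3.1) with $\mu=1+e$. Hence $R/(1-R)\ge1/e\ge1/(2\kappa_0)$, which proves (3.12).

Finally, let $B$ have full row rank, and let $Z$ be an orthonormal basis matrix of $\operatorname{null}(B)$. Then $\Gamma_\infty(B)=\operatorname{diag}\big(Z(Z^TMZ)^{-1}Z^TN,\,0\big)$, so $\rho(\Gamma_\infty(B))\le\vartheta$ by Lemma 2.1(b). The spectral radius is uniformly continuous on bounded sets of matrices of fixed order. Lemma 3.2 therefore gives $\limsup_{\sigma\to\infty}R\le\vartheta$. $\square$

This gives a parameter rule for the original method, where $\beta=\alpha$. In the setting of (ii), a shift $\alpha>\alpha_+$ minimizing

$$
\Phi(\alpha)=\max\{\tau(\alpha),\ \alpha\chi/\sigma^2\}
$$

minimizes $R/(1-R)$ up to an absolute constant. The sublevel sets of $\Phi$ are intervals. Indeed, $\vartheta_1$ is increasing, and for $r<1$ the condition $\vartheta_2\le r$ is a family of convex quadratic inequalities in $\alpha$.

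## 4. Semi-Convergence Analysis for Singular Case

Let $\mathscr A$ be singular and let (1.1) be consistent. The iteration is called semi-convergent if it converges to a solution from every initial guess. Write $\gamma(\Gamma)$ for the largest modulus of an eigenvalue of $\Gamma$ other than $1$.

**Lemma 4.1** ([4]). *The iteration (1.2) is semi-convergent if and only if $\operatorname{rank}(I-\Gamma)^2=\operatorname{rank}(I-\Gamma)$ and $\gamma(\Gamma)<1$.*

### 4.1. The condition for $\operatorname{rank}(I-\Gamma)^2=\operatorname{rank}(I-\Gamma)$

For $C=0$ and $\beta=\alpha$, the next statement is [10, Theorem 4.1]; see also [9] for generalized problems. We include a short proof for completeness.

**Theorem 4.1.** *For all $\alpha,\beta>0$, we have $\operatorname{rank}(I-\Gamma)^2=\operatorname{rank}(I-\Gamma)$.*

*Proof.* Let $w$ be real with $(I-\Gamma)^2w=0$, and put $z=(I-\Gamma)w=\mathscr M^{-1}\mathscr Aw$. Then $\mathscr Az=0$, so $\mathscr A^Tz=0$ by (2.1). Hence $z^T\mathscr Dz=z^T\mathscr Mz=z^T\mathscr Aw=0$, and $z=0$. $\square$

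### 4.2. The condition for $\gamma(\Gamma)<1$

**Theorem 4.2.** *If $\alpha>\alpha_*$, then $\gamma(\Gamma)<1$. If in addition $(B,C)\ne(0,0)$, then*

$$
\frac{\gamma(\Gamma)}{1-\gamma(\Gamma)}\le\max\left\{12\tau,\ \frac{40}{\kappa}\right\}.
$$

*If $\alpha=\alpha_*$, then $\gamma(\Gamma)<1$ if and only if (3.6) holds.*

*Proof.* The proof of Theorem 3.1(i) and (ii) used nonsingularity only to exclude the eigenvalue $1$. It therefore gives both assertions about $\gamma(\Gamma)<1$. The estimate is Lemma 3.4. $\square$

**Theorem 4.3.** *For a consistent singular problem, (1.2) is semi-convergent whenever $\alpha>\alpha_*$. For $\alpha=\alpha_*$, it is semi-convergent if and only if (3.6) holds. If $0<\alpha<\alpha_*$, $C=0$ and $3\le m\le n$, it fails to be semi-convergent for some rank deficient $B$.*

*Proof.* The first two claims follow from Lemma 4.1 and Theorems 4.1 and 4.2. For the last, Lemma 3.3 gives a matrix $B$ of rank at most $2<m$ with $\rho(\Gamma)>1$. $\square$

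## 5. Examples

The examples are evaluated analytically. In all of them, $C=0$ and $\beta=\alpha$.

### 5.1. Nonsingular case

**Example 5.1.** The test problem of [10, Example 5.1] has $A=\operatorname{diag}(A_0,A_0)$ with $A_0=I\otimes T+T\otimes I$ and

$$
T=\frac{\nu}{h^2}\operatorname{tridiag}(-1,2,-1)+\frac1{2h}\operatorname{tridiag}(-1,0,1)\in\mathbb R^{n_0\times n_0},\qquad h=\frac1{n_0+1},
$$

where $\nu>0$ and $n_0\ge2$. We claim that

$$
\alpha_+=\max\left\{0,\ \frac1\nu-\frac{\sin\pi h}{h}\sqrt{4+\frac{h^2}{\nu^2}}\right\}.\tag{5.1}
$$

By Theorem 3.3, $\alpha_*=\varphi_1$. Each diagonal block of $F(t)$ is a Kronecker sum of Hermitian tridiagonal Toeplitz matrices. With $k=h/\nu$, $\xi=1+t^2+k^2/2$ and $\eta=k\sqrt{1+k^2/4}$, this gives

$$
\lambda_1(t)=\frac{2\nu}{h^2}\left(\cos(\pi h)\sqrt{\xi^2-\eta^2}-\xi+\frac{k^2}2\right)\le\frac{2\nu}{h^2}\left(\frac{k^2}2-\eta\sin\pi h\right).
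$$

The inequality is Cauchy–Schwarz, with equality at $\xi=\eta/\sin\pi h$. If the right-hand side is positive, this value of $\xi$ exceeds $2\eta^2/k^2=2+k^2/2$, so it is attained by a real $t$. This proves (5.1).

Hence $\alpha\ge1/\nu$ is admissible on every mesh, and every $\alpha>0$ is admissible if $\nu\ge1/(2\pi)$. For $\nu=0.1$ and $n_0=128$, (5.1) gives $\alpha_*\approx3.71$, while the right-hand side of (1.3) is about $1.7\times10^4$. The smaller successful shifts in [10, Table 3] rely on the particular $B$ used there.

**Example 5.2.** Let $n=3$, $H=I$, $S=\operatorname{diag}(3J,0)$ and $B=(0,0,1)$. Then $\alpha_*=4$, and $\Gamma$ has the eigenvalues $(\alpha\pm3i)/(\alpha+1)$. By Theorem 3.1(i), the method converges exactly when $\alpha>4$. Thus the remark after Theorem 3.1 in [10], that sufficiently small shifts are always admissible, does not hold in general.

Now let $n=2$, $H=I$, $S=3J$ and $B=(1,0)$, so that again $\alpha_*=4$. As $\alpha\to0$, $\Gamma$ tends to a nilpotent matrix, so small shifts give convergence. At $\alpha=1$, however, $\det\Gamma=10/6>1$. The set of convergent shifts for one fixed $B$ therefore need not be an interval.

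**Example 5.3.** Let $A_0=\begin{pmatrix}1&s\\-s&k^2\end{pmatrix}$ with $s,k>0$. From (1.4), and from (3.9) with $u=(\sqrt k,i)^T/\sqrt{k+1}$,

$$
\alpha_*(A_0)=\frac{s^2-k^2}{1+k^2},\qquad \varphi_1(A_0)\ge\frac{2s^2}{(k+1)^2}-\frac k2 .
$$

Letting $s\to\infty$ and then $k\to\infty$ shows that the factor two in Theorem 3.3 is best possible.

The assumption $m\ge2$ in Theorem 3.1(iii) is also needed. Take $k=3$, $s=7$ and $A=\operatorname{diag}(A_0,A_0)$. Then $\alpha_*(A_0)=4$, whereas $\alpha_*(A)=\varphi_1(A_0)\ge37/8$. We show that every nonzero row $B=(b_1^T,b_2^T)$ gives convergence for all $\alpha>4$.

Suppose that $\lambda$ is an eigenvalue with $|\lambda|\ge1$. Then $\lambda\neq1$ by (2.1). Let $T_0=M_0-\mu N_0$, where $M_0,N_0$ are formed from $A_0$. This matrix is invertible by Lemma 2.1, and (3.1) gives

$$
(1-\mu)\alpha+b_1^TT_0^{-1}b_1+b_2^TT_0^{-1}b_2=0.
$$

By Dines' theorem [8], the joint range of two real quadratic forms is a convex cone. The last two terms therefore sum to $b^TT_0^{-1}b$ for some real $b$, and $b\ne0$ because $\mu\ne1$. Then $\lambda$ is an eigenvalue of the iteration matrix for the pair $(A_0,b^T)$, contrary to Theorem 3.1(i).

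### 5.2. Singular case

**Example 5.4.** The singular problem of [10, Example 5.2] has the matrix $A$ of Example 5.1 and a rank deficient $B$. By (5.1) and Theorem 4.3, every $\alpha>0$ gives semi-convergence when $\nu=1$. When $\nu=0.1$, every $\alpha\ge3.72$ does so for $n_0=16,32,64,128$. These ranges contain all the FSS shifts reported in [10, Tables 6 and 8].

## 6. Conclusion

We have replaced the eigenvector-dependent condition for the FSS iteration method by the threshold $\alpha_*$, which covers nonsingular and consistent singular problems. With at least two constraints, this threshold cannot be lowered without further information on $B$. For $C=0$ and $2\le m\le n-2$, we have also determined the worst-case value of $\rho/(1-\rho)$ under $\sigma_{\min}(B)\ge\sigma$, up to absolute constants, for every shift above the threshold. The exact threshold for a single constraint and the best constants in (3.12) are not determined here.
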